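# Sharp grouping error for log-concave density estimation under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the true density is not log-concave, the log-concave maximum likelihood estimator converges to its log-concave projection. We determine how well this projection can be recovered from an unlimited univariate sample grouped on a uniform grid of small width $\delta$. Consider densities with finite mean, spread bounded below, and a logarithm of Hölder smoothness $\beta\in[0,2]$, where $\beta=0$ imposes no smoothness. The best possible worst-case $L_1$ error has order $\delta^{2(1+\beta)/3}$, and one tuning-free rule attains it for every $\beta$. The unsmoothed mean-adjusted log-concave (MALC) estimator of Danisman, Jankowski and de Souza has worst-case error of exact order $\delta^{\min\{1,\,2(1+\beta)/3\}}$, however its mean adjustment is chosen. It is therefore rate optimal if and only if $\beta\le 1/2$. The upper bounds rest on a new inequality: after normalizing by spread, the log-concave projection is Lipschitz from the $\infty$-Wasserstein distance to the Kolmogorov distance.

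**Keywords:** grouped data; log-concavity; misspecification; lower bounds; Marshall's lemma.

## 1. Introduction

Ages, incomes and laboratory measurements are often reported only as counts over intervals. Some of the information lost in this way cannot be restored by increasing the sample size. A method for grouped data should therefore be judged against the error that the grid forces on every method.

Log-concave maximum likelihood (Dümbgen and Rufibach, 2009) is attractive here because it needs no bandwidth. Dümbgen, Rufibach and Schuhmacher (2014) proved existence and consistency results for censored and binned observations. Danisman, Jankowski and de Souza (2026), henceforth DJS, proposed the MALC estimator. It fits a log-concave mass function to the counts, adds a mean-adjusted perturbation, and fits a log-concave density to the result. DJS prove consistency for log-concave densities as the grid is refined, and note that their proof gives no rate. They also report good simulation performance when log-concavity fails. In that case complete data would lead to the log-concave projection of the truth (Dümbgen, Samworth and Schuhmacher, 2011). We ask how close grouped data can come to the same target.

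The closest quantitative result is due to Barber and Samworth (2021). They show that the projection is locally Hölder continuous from Mallows' distance to Hellinger distance, with optimal exponent $1/4$. For the projected histogram this gives an $L_1$ error of order $\delta^{1/4}$. Lipschitz bounds for distribution functions, known as Marshall lemmas, are available for convex least squares (Dümbgen, Rufibach and Wellner, 2007) and for the log-concave estimator when the truth is log-affine (Kim, Guntuboyina and Samworth, 2018). These compare an estimator with a member of the model. We need to compare the projections of two arbitrary distributions.

For densities with finite mean and spread bounded below, we show that the correct worst-case exponent is $2/3$, and that the unsmoothed MALC attains it. If the log-density has Hölder smoothness $\beta\le2$, the optimal exponent rises to $2(1+\beta)/3$. The MALC follows this improvement only until the exponent reaches one. We give a smooth density, a mixture of two Student densities, at which its error has order $\delta$ for a suitable grid position, although $O(\delta^2)$ is attainable.

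Section 2 gives the background and the stability inequality. Section 3 describes the two methods and compares the MALC with the complete-data estimator. Section 4 contains the lower bound and the exact rates, and Section 5 discusses their scope. The proofs are in the Supplementary Material, which follows the references.

## 2. Assumptions and preliminary results

The grid is $a_j=j\delta$, $j\in\mathbb Z$, with midpoints $c_j=a_j+\delta/2$. Let $\mathcal P$ be the set of non-degenerate distributions on $\mathbb R$ with finite mean. We identify a density with its distribution. For $X\sim P$, write $F_P$ and $q_P$ for the distribution and quantile functions, and set
$$p_j=P[a_j,a_{j+1}),\qquad H_P(t)=E(X-t)_+,\qquad \tau(P)=\min_m E|X-m|.$$
We regard $p=(p_j)$ as a distribution on the midpoints. Besides the $L_1$ distance, we use
$$W_\infty(P,P')=\sup_s|q_P-q_{P'}|,\qquad d_{KS}(P,P')=\sup_x|F_P-F_{P'}|,\qquad d_H(f,g)=\|\sqrt f-\sqrt g\|_2 .$$
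Two distributions with the same bin probabilities satisfy $W_\infty\le\delta$. Recall that $\|f-g\|_1\le2d_H(f,g)$ and $d_H^2(f,g)\le\int f\log(f/g)$.

### 2.1. Log-concave projections

For $P\in\mathcal P$, let $\psi(P)$ be the log-concave density maximizing $\int\log f\,dP$. A *knot* of a log-concave density is a point of its closed support near which its logarithm is not affine. We use the following known facts. The first three are from Dümbgen et al. (2011, Section 2). For finite support see also Dümbgen, Hüsler and Rufibach (2007).

**(P1)** The projection exists, is unique, and commutes with translations. Its closed support is the closed convex hull of the support of $P$. If $P$ has finite support, then $\log\psi(P)$ is finite and piecewise affine on this hull, with finitely many pieces.

**(P2)** A log-concave density $f$ equals $\psi(P)$ if and only if it has the same mean as $P$ and $H_f\le H_P$, with equality at the knots of $f$. In that case $\int f\log(f/g)\le\int\log(f/g)\,dP$ for every log-concave density $g$.

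**(P3)** The map $\psi$ is continuous from Mallows' ($1$-Wasserstein) distance to $L_1$.

**(P4)** A mass function $p$ on the midpoints with finite mean has a unique discrete log-concave projection $\widehat p$. It is characterized as in the first sentence of (P2), with knots on the lattice. For the empirical mass function $p_n$ of a sample from $p$, we have $\widehat p_n\to\widehat p$ in $\ell_1$ almost surely (Balabdaoui, Jankowski, Rufibach and Pavlides, 2013; DJS, Lemma 8).

Let $\widehat P$ be either kind of projection of $P$. At a knot $t$ the function $H_P-H_{\widehat P}$ is minimal, so its one-sided derivatives give
$$F_P(t-)\le F_{\widehat P}(t-)\le F_{\widehat P}(t)\le F_P(t). \tag{1}$$

### 2.2. Stability under bounded displacement

**Theorem 1.** *For all $P,P'\in\mathcal P$,*
$$d_{KS}\big(\psi(P),\psi(P')\big)\le 5\,\frac{W_\infty(P,P')}{\tau(P)} .$$

Atoms and heavy tails are allowed, and neither distribution need be close to log-concave. To pass to densities we use the next lemma. It follows the piecewise approximation method of Chan, Diakonikolas, Servedio and Sun (2014) and Diakonikolas, Kane and Stewart (2016), and we include a short proof.

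**Lemma 2.** *Log-concave densities $f,g$ on $\mathbb R$ satisfy $\|f-g\|_1\le80\,d_{KS}(f,g)^{2/3}$.*

**Corollary 3.** *For all $P,P'\in\mathcal P$,*
$$\|\psi(P)-\psi(P')\|_1\le 240\,\{W_\infty(P,P')/\tau(P)\}^{2/3}.$$

## 3. Main methods

A *rule* is any map from bin probabilities $p$ to densities. It may be applied to observed proportions or to population probabilities.

With the perturbation written relative to the midpoints, the **MALC** rule is as follows.

1. Choose a continuous law for a variable $Z\in[-\delta/2,\delta/2]$.
2. Compute the discrete log-concave projection $\widehat p$.
3. Let $Q$ be the law of $Y+Z$, where $Y\sim\widehat p$ is independent of $Z$, and return $\widehat f=\psi(Q)$.

DJS take a rescaled beta law for $Z$ and fix its mean by a Gaussian EM step. Our results allow the law of $Z$ to depend on $p$ in any way. At population probabilities, and with their choice of $Z$, the density $\widehat f$ is the large-sample limit in their Theorem 9. In practice they project $B$ independent draws from $Q$, and we denote that version by $\widehat f^{B}$. We do not apply their optional final smoothing.

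The **tilted** rule lets the perturbation depend on the bin, a possibility raised in Remark 11 of DJS.

1. Set $b_j=\delta^{-1}\log(p_{j+1}/p_j)$ if $p_jp_{j+1}>0$, and $b_j=0$ otherwise.
2. Spread the mass $p_j$ over $[a_j,a_{j+1})$ with density proportional to $e^{b_jx}$.
3. Return the log-concave projection $\widetilde f$ of the resulting density.

Applied to a growing sample, the tilted rule converges almost surely in $L_1$ to its population value. Indeed, the densities in Step 2 converge pointwise. Each lies within $W_\infty$ distance $\delta$ of the empirical distribution, so their first moments are uniformly integrable and (P3) applies.

Our first result on the MALC needs no shape or smoothness assumption.

**Theorem 4.** *Let $P\in\mathcal P$ and $\tau=\tau(P)$, and apply the MALC to the bin probabilities of $P$. There is a universal constant $C$ such that*
$$d_{KS}(\widehat f,\psi(P))\le 60\,\delta/\tau,\qquad \|\widehat f-\psi(P)\|_1\le C(\delta/\tau)^{2/3},$$
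*and, for $B\ge2$,*
$$E\|\widehat f^{B}-\psi(P)\|_1\le C(\delta/\tau)^{2/3}+CB^{-2/5}.$$

Taking $P$ to be an empirical distribution compares the MALC with the complete-data maximum likelihood estimator, for every data set that contains two distinct values.

## 4. Results

Fix $K\ge25$ and define the following nested classes.

- $\mathcal F_0$ consists of all densities with finite mean and $\tau(f)\ge1$.
- For $0<\beta\le1$, $\mathcal F_\beta$ consists of the positive $f\in\mathcal F_0$ with $|\log f(x)-\log f(y)|\le K|x-y|^\beta$ whenever $|x-y|\le1$.
- For $1<\beta\le2$, $\mathcal F_\beta$ consists of the differentiable $f\in\mathcal F_1$ with $|(\log f)'(x)-(\log f)'(y)|\le K|x-y|^{\beta-1}$ whenever $|x-y|\le1$.

The condition on $\tau$ fixes the scale. After rescaling, $\mathcal F_2$ contains the logistic density and every Student density with finite mean. In this section $0<\delta\le\delta_0$, and the positive constants $c,C,\delta_0$ depend only on $K$.

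### 4.1. The limit of any method

**Theorem 5.** *Let $0\le\beta\le2$, and let $f_0\in\mathcal F_\beta$ be the standard logistic density. There is a density $f_1\in\mathcal F_\beta$ with the same bin probabilities such that*
$$\|\psi(f_1)-\psi(f_0)\|_1\ge c\,\delta^{2(1+\beta)/3}.$$
*Hence, at every sample size, any estimator of the projection based on the counts has expected $L_1$ error at least $(c/2)\delta^{2(1+\beta)/3}$ at one of these two densities.*

The construction moves mass to the left within each bin for a run of bins, then to the right for the next run, and so on. The runs have length of order $\delta^{(1+\beta)/3}$. The counts do not change, but the projection must either follow the oscillation or have long log-affine pieces.

**Theorem 6.** *For $0\le\beta\le2$ and $f\in\mathcal F_\beta$, the tilted rule satisfies $\|\widetilde f-\psi(f)\|_1\le C\delta^{2(1+\beta)/3}$. For $\beta\le1$, so does the projection of the ordinary histogram. Consequently,*
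$$c\,\delta^{2(1+\beta)/3}\le\inf_{T}\ \sup_{f\in\mathcal F_\beta}\|T(p)-\psi(f)\|_1\le C\delta^{2(1+\beta)/3},$$
*where the infimum is over all rules.*

**Remark 7.** Take $\beta=0$ and generate samples from $f_0$ and $f_1$ by applying their quantile functions to the same uniform variables. The two samples have identical counts. By (P3), their complete-data estimators eventually differ by at least a constant times $\delta^{2/3}$. Thus the exponent $2/3$ in Corollary 3 and Theorem 4 is also sharp for data sets.

### 4.2. The exact rate of the MALC

**Theorem 8.** *For $0\le\beta\le2$ and every choice of $Z$ in Step 1,*
$$c\,\delta^{\min\{1,\,2(1+\beta)/3\}}\le\sup_{f\in\mathcal F_\beta}\|\widehat f-\psi(f)\|_1\le C\delta^{\min\{1,\,2(1+\beta)/3\}} .$$
*In particular, the MALC is rate optimal on $\mathcal F_\beta$ if and only if $\beta\le1/2$.*

The barrier at order $\delta$ comes from one example. Dümbgen et al. (2011) observed that a Student density with two degrees of freedom projects to a Laplace density. We use a mixture of two such densities,
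$$f_*(x)=\frac14\sum_{s\in\{1/2,\,3/2\}}\frac{s^2}{(s^2+x^2)^{3/2}} .$$

**Lemma 9.** *The density $f_*$ belongs to $\mathcal F_2$, and its projection is $f_L(x)=e^{-|x|}/2$. If the grid is translated so that a midpoint lies at $\delta/10$, then $\|\widehat f-f_L\|_1\ge c\delta$ for every choice of $Z$.*

Here Step 2 moves the peak from zero to the nearest midpoint. This changes the decay rates of the tails by order $\delta$, and no bounded perturbation $Z$ can restore them. At the same density, the projected histogram has error $O(\delta^{4/3})$ and the tilted rule has error $O(\delta^2)$.

## 5. Discussion and conclusion

Without smoothness, no method improves on the MALC by more than a constant factor in the worst case. Beyond smoothness $1/2$, it can be improved by a power of $\delta$. A better mean estimate or a different law for $Z$ cannot deliver this gain. Omitting the discrete projection and tilting within bins delivers all of it, still without a bandwidth.

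The results concern univariate data, uniform grids and the unsmoothed estimator. The upper bounds of Section 4 describe the error that remains after $n\to\infty$, so they do not rank the methods at small sample sizes. The lower bounds use densities that need not be log-concave. Theorem 4 also applies when the truth is log-concave, but we do not claim that it is sharp on that smaller class.

## Supplementary Material A. Proofs for Section 2

We work in quantile coordinates. For a log-concave density $f=e^\varphi$, the function $J_f=f\circ q_f$ is positive and concave on $(0,1)$, with $q_f'=1/J_f$ and $J_f'=\varphi'\circ q_f$ (Bobkov, 1996). Matsuda and Wong (2026) use these coordinates for Wasserstein projection. The convex program in Lemma 11 is related to the entropy duality of Koenker and Mizera (2010).

For every nonnegative concave $v$ on $(0,1)$ and every $P\in\mathcal P$,
$$v(s)\ge\min(s,1-s)\sup v,\qquad \tau(P)=\int_0^1\min(s,1-s)\,dq_P(s). \tag{2}$$
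In particular, $\tau(f)\ge1/(4\sup f)$ for log-concave $f$.

### A.1. A spline inequality

The next lemma is a weighted version of the classical bound on the slopes of an interpolating cubic spline (de Boor, 1978).

**Lemma 10.** *Partition $[0,1]$ into finitely many intervals. Let $J:[0,1]\to(0,M]$ be continuous and let $U\in C^1[0,1]$. Suppose that $J$ and $w=J^2U'$ are affine on each interval. If $U(0)$, $U(1)$ and the averages of $U$ over the intervals all lie in $[-\varepsilon,\varepsilon]$, then $J|U|\le3M\varepsilon$.*

*Proof.* By scaling, assume $M=\varepsilon=1$. Put $y=J^{1/2}U$.

*Step 1: a local inequality.* Let $[a,b]$ lie in one interval of the partition, and let $\bar U$ be the average of $U$ on $[a,b]$. We claim that
$$\bar U\le1\ \text{ and }\ U'(a)\ge0\quad\Longrightarrow\quad y(a)\le\tfrac32+\tfrac12|y(b)|. \tag{3}$$
Let $\lambda_0=(b-s)/(b-a)$, $\lambda_1=1-\lambda_0$ and $m_{ik}=\int_a^b\lambda_i\lambda_kJ^{-2}$. Integration by parts gives
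$$\bar U-U(a)=m_{00}w(a)+m_{01}w(b),\qquad U(b)-\bar U=m_{01}w(a)+m_{11}w(b).$$
Since $w(a)\ge0$ and $m_{00}m_{11}\ge m_{01}^2$, eliminating $w(b)$ yields
$$U(a)-\bar U+\frac{m_{01}}{m_{11}}\{U(b)-\bar U\}\le0 .$$
With $L=\log\{J(b)/J(a)\}$, direct integration gives $m_{01}/m_{11}=e^{L/2}\kappa$, where
$$\kappa=\frac{L\cosh(L/2)-2\sinh(L/2)}{\sinh L-L}=\frac{\sum_{k\ge1}2k\,4^{-k}L^{2k}/(2k+1)!}{\sum_{k\ge1}L^{2k}/(2k+1)!}\in\left(0,\tfrac12\right],$$
and $\kappa=1/2$ when $L=0$. Hence $y(a)+\kappa y(b)\le\{J(a)^{1/2}+\kappa J(b)^{1/2}\}\bar U\le3/2$, which proves (3).

*Step 2: the partition points.* Let $y_*$ be the largest value of $|y|$ at a partition point. If it occurs at $0$ or $1$, then $y_*\le1$. Otherwise, change the sign of $U$ if necessary so that $y=y_*$ at that point. If $U'\ge0$ there, apply (3) to the interval on its right. If not, apply the reflection of (3) to the interval on its left. In both cases $y_*\le3/2+y_*/2$, so $y_*\le3$.

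*Step 3: the remaining points.* Let $G=JU$, so that $|G|\le|y|$. Suppose $\max|G|>3$. After a change of sign and a reflection, we may assume that $G$ has a maximum $G(s_*)>3$ inside a partition interval $[a,b]$ on which $J$ is nonincreasing. From $G'(s_*)=0$ we get $U'(s_*)\ge0$. Since $y(s_*)>3\ge|y(b)|$, (3) shows that the average of $U$ on $[s_*,b]$ exceeds one.

On $[a,s_*]$ use the variable $x=\int_s^{s_*}1/J$. It ranges over some $[0,X]$ with $X\ge s_*-a$. We have $G''=w'/J=-k/J$ for a constant $k\ge0$, and therefore $dG/dx=-kxJ$. As $J$ is nondecreasing in $x$, so is $\{G(s_*)-G\}/x^2$. Consequently,
$$\int_a^{s_*}U\,ds=\int_0^XG\,dx\ge X\left\{\tfrac23G(s_*)+\tfrac13G(a)\right\}>X\ge s_*-a .$$
The average of $U$ on $[a,b]$ thus exceeds one, a contradiction. ∎

### A.2. Proof of Theorem 1

Call a log-concave density *simple* if its logarithm is finite and piecewise affine, with finitely many pieces, on a compact support. Equivalently, $J_f$ is concave, piecewise affine and strictly positive on $[0,1]$.

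Say that a simple density $f$ *fits* a bounded measurable function $q$ on $[0,1]$ if $q=q_f$ at $0$ and $1$, and
$$D(s)=\int_0^s(q_f-q)\ge0\quad\text{for all } s,$$
with equality at $s=1$ and at the kinks of $J_f$. We do not require $q$ to be monotone. This freedom will let us handle the discrete step of the MALC.

Let $\widehat P$ be the continuous or discrete projection of a finitely supported $P$. We have $\int_s^1q_P=\min_t\{(1-s)t+H_P(t)\}$, with the minimum attained when $F_P(t-)\le s\le F_P(t)$. Together with (P2), (P4) and (1), this gives
$$\int_0^s(q_{\widehat P}-q_P)\ge0,\ \text{ with equality if } s=1 \text{ or } s\in[F_{\widehat P}(t-),F_{\widehat P}(t)] \text{ for a knot } t. \tag{4}$$
In particular, $\psi(P)$ fits $q_P$.

**Lemma 11.** *Let simple densities $f_0,f_1$ fit $q_0,q_1$, respectively. Suppose that $q_0=q_P$ and $\sup_{[0,1]}|q_1-q_0|\le\varepsilon\le\tau/5$, where $\tau=\tau(P)$. Then*
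$$\sup f_1\le M:=\frac5{3\tau},\qquad d_{KS}(f_0,f_1)\le\frac{5\varepsilon}\tau .$$

*Proof.* Let $\mathcal S$ be the finite-dimensional space of continuous piecewise affine functions whose kinks are among those of $J_{f_0}$ and $J_{f_1}$. Let $\mathcal C$ be its cone of nonnegative concave functions. Define
$$\ell_q(v)=v(1)q(1)-v(0)q(0)-\int_0^1v'q .$$
For $\theta\in[0,1]$, put $q_\theta=(1-\theta)q_0+\theta q_1$ and $\ell_\theta=\ell_{q_\theta}$. Consider the problem
$$\text{minimize }\ \ell_\theta(v)-\int_0^1\log v\quad\text{over } v\in\mathcal C. \tag{5}$$

*Step 1: a path of solutions.* For $v\in\mathcal C$, (2) gives $\ell_0(v)=\int v\,dq_0\ge\tau\max v$. Also,
$$|\ell_\theta(v)-\ell_0(v)|\le\varepsilon\Big\{v(0)+v(1)+\int|v'|\Big\}=2\varepsilon\max v .$$
Thus $\ell_\theta(v)\ge\max v/M$, and the strictly convex problem (5) has a unique solution $J_\theta$. It is positive at both endpoints. Otherwise $\int1/J_\theta=\infty$, and adding a small constant would lower the objective. Optimality under scaling gives $\ell_\theta(J_\theta)=1$, so $J_\theta\le M$.

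For $i=0,1$ and $v\in\mathcal C$, integration by parts gives
$$\ell_i(v)-\int v/J_{f_i}=-\int D\,dv'\ge0,$$
where $D$ is formed from $f_i$ and $q_i$. Equality holds at $v=J_{f_i}$. These are the optimality conditions for (5), so $J_i=J_{f_i}$. This proves the first assertion.

Adding the variational inequalities at $\theta$ and $\theta'$ gives
$$M^{-2}\|J_\theta-J_{\theta'}\|_2^2\le\int\frac{(J_\theta-J_{\theta'})^2}{J_\theta J_{\theta'}}\le(\ell_{\theta'}-\ell_\theta)(J_\theta-J_{\theta'}).$$
Since $\mathcal S$ has finite dimension, $\theta\mapsto J_\theta$ is Lipschitz. By compactness, the $J_\theta$ are uniformly bounded away from zero.

Define $\xi_\theta$ by $\xi_\theta'=1/J_\theta$ and $\int\xi_\theta=\int q_\theta$. This is a Lipschitz path of quantile functions from $q_{f_0}$ to $q_{f_1}$. The corresponding densities are bounded by $M$, so their distribution functions $F_\theta(x)$ are also Lipschitz in $\theta$.

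*Step 2: the velocity of the path.* Fix $\theta\in(0,1)$ at which $\dot J=\partial_\theta J_\theta$ exists, as it does for almost every $\theta$. Then $U=\partial_\theta\xi_\theta$ exists in $C^1[0,1]$, and $J_\theta^2U'=-\dot J$.

Partition $[0,1]$ by the kinks of $J_\theta$. At any other point, the slope jump of $J_{\theta'}$ is nonpositive for all $\theta'$ and vanishes at $\theta'=\theta$, so its derivative at $\theta$ is zero. Hence $\dot J$ is affine on each interval of the partition.

For $\theta'$ near $\theta$, the kinks of $J_\theta$ remain kinks of $J_{\theta'}$. Thus $J_{\theta'}$ can be perturbed in both directions by any hat function $v$ of the partition, including the two boundary hats. It follows that $\ell_{\theta'}(v)=\int v/J_{\theta'}=\ell_{\xi_{\theta'}}(v)$. These equations say that the two endpoint values and all the interval averages of $\xi_{\theta'}-q_{\theta'}$ are equal. Their common value is zero, because the total integral is zero.

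Differentiating at $\theta$, we find that $U$ has the same endpoint values and interval averages as $q_1-q_0$. Lemma 10 gives $J_\theta|U|\le3M\varepsilon$.

*Step 3: integration.* Fix $x$, and consider $\theta$ at which $\partial_\theta F_\theta(x)$ also exists. If $0<F_\theta(x)<1$, differentiating $\xi_\theta(F_\theta(x))=x$ gives $\partial_\theta F_\theta(x)=-(J_\theta U)(F_\theta(x))$. If $F_\theta(x)\in\{0,1\}$, the derivative is zero. Integrating over $\theta$ gives $|F_1(x)-F_0(x)|\le3M\varepsilon=5\varepsilon/\tau$. ∎

Theorem 1 is trivial unless $W_\infty(P,P')<\tau(P)/5$. For finitely supported distributions it then follows from Lemma 11. In general, replace both quantile functions by their averages over $N$ equal subintervals of $(0,1)$. This does not increase $W_\infty$. As $N\to\infty$, the resulting distributions converge in Mallows' distance. Hence $\tau$ converges, and by (P3) so do the projections. ∎

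### A.3. Proof of Lemma 2 and Corollary 3

Write $f=e^\varphi$ and $d=d_{KS}(f,g)$, and assume $d>0$. For $j\ge1$, let $B_j=[q_f(2^{-j-1}),q_f(2^{-j})]$. By concavity, $J_f(s)/s$ is nonincreasing, $J_f(s)/(1-s)$ is nondecreasing, and $|J_f'(s)|\le J_f(s)/s$ for $s\le1/2$. Hence $f$ varies by at most a factor of two on $B_j$, and
$$|B_j|\max_{B_j}f\le2^{-j},\qquad |B_j|\sup_{B_j}|\varphi'|\le2 .$$

Split $B_j$ into $k$ equal pieces, and let $\bar f\le f$ be the log-affine interpolant of $f$ on these pieces. On a piece of length $l$, the integral of $\varphi-\log\bar f$ is at most $l^2/8$ times the decrease of $\varphi'$. Therefore $\int_{B_j}(f-\bar f)\le2^{-j-1}k^{-2}$.

On each piece the set $\{g>\bar f\}$ is an interval, and the integral of $g-f$ over an interval is at most $2d$. Thus
$$\int_{B_j}(g-f)_+\le\int_{B_j}(g-\bar f)_+\le2kd+2^{-j-1}k^{-2}.$$
When $2^{-j}\ge d$, the choice $k=\lceil(2^{-j}/d)^{1/3}\rceil$ bounds this by $4.5\cdot2^{-j/3}d^{2/3}$. The half-line to the left of these blocks has $g$-mass at most $2d$. Summing, the integral of $(g-f)_+$ to the left of the median of $f$ is at most $20d^{2/3}$. The same holds on the right, and $\|f-g\|_1=2\int(g-f)_+$.

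Corollary 3 follows from Theorem 1, since $80\cdot5^{2/3}<240$. ∎

## Supplementary Material B. Proof of Theorem 4

We may assume $\delta<2\tau/15$, since the claims are otherwise trivial. Then $p$ charges at least two bins. Define the log-concave density $g$ by
$$g(c_j+u\delta)\propto\widehat p_j^{\,1-u}\,\widehat p_{j+1}^{\,u},\qquad 0<u<1. \tag{6}$$
Let $g_j$ be its mass on $[c_j,c_{j+1}]$. On the support of $\widehat p$, the ratio $g_j/\widehat p_j\propto\int_0^1(\widehat p_{j+1}/\widehat p_j)^u\,du$ is nonincreasing. Hence $\sum_{i<j}g_i\ge\sum_{i<j}\widehat p_i$. Combining this with its reflection gives
$$F_{\widehat p}(c_j-)\le F_g(c_j)\le F_{\widehat p}(c_j)\ \text{ for all } j,\qquad\text{and so}\qquad W_\infty(g,\widehat p)\le\delta. \tag{7}$$

Suppose first that $P$ has finite support, and put $q_1=q_p+q_g-q_{\widehat p}$. Then $q_g-q_1=q_{\widehat p}-q_p$, which vanishes at $0$ and $1$. The kinks of $J_g$ are at the points $F_g(c_j)$ for which $c_j$ is a knot of $\widehat p$. So (4) and (7) show that $g$ fits $q_1$. Since $\sup|q_1-q_P|\le3\delta/2$, Lemma 11 gives
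$$\sup g\le M=\frac5{3\tau},\qquad d_{KS}(g,\psi(P))\le\frac{7.5\,\delta}{\tau}. \tag{8}$$

For general $P$, apply (8) to the empirical distributions of a growing sample. By (P4), the unnormalized interpolants in (6) converge pointwise. They are dominated by $\widehat p_{n,j}+\widehat p_{n,j+1}$, which converges in $\ell_1$, so they also converge in $L_1$. With (P3), this extends (8) to $P$.

Now $\tau(g)\ge1/(4M)=3\tau/20$, $W_\infty(g,Q)\le3\delta/2$ and $\psi(g)=g$. Theorem 1 gives $d_{KS}(g,\widehat f)\le50\delta/\tau$. Together with (8) and Lemma 2, this proves the first two bounds.

For the third, couple the $B$ draws from $Q$ with $B$ draws from $g$ so that paired draws differ by at most $3\delta/2$. Let $G_B$ be the empirical distribution of the draws from $g$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $d_{KS}(G_B,g)\le1/8$ except with probability at most $2e^{-B/32}$. On this event every interval of length $1/(4M)$ has $G_B$-mass at most $1/2$, so $\tau(G_B)\ge1/(16M)$. Corollary 3 then gives $\|\widehat f^B-\psi(G_B)\|_1\le C(\delta/\tau)^{2/3}$.

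Finally, $E\,d_H^2(\psi(G_B),g)\le CB^{-4/5}$ uniformly over log-concave $g$ (Kim and Samworth, 2016). The triangle inequality, (8) and Lemma 2 complete the proof. ∎

## Supplementary Material C. Proofs for Section 4

### C.1. Proof of Theorem 5

The logistic density has $\tau(f_0)=2\log2$, $|(\log f_0)'|\le1$ and $(\log f_0)''=-2f_0$. Also $f_0\ge1/6$ on $[0,1]$. Set
$$h=\delta\lceil\delta^{(\beta-2)/3}\rceil\in\left[\delta^{(1+\beta)/3},\,2\delta^{(1+\beta)/3}\right],\qquad N=\lfloor1/(6h)\rfloor .$$
Define the runs $R_k=[3(k-1)h,3kh]\subset[0,1]$ for $k=1,\dots,2N$. For a small absolute constant $\eta>0$, let
$$F_1(x)=F_{f_0}(x)+(-1)^k\eta\,\delta^{1+\beta}\sin^4(\pi x/\delta),\qquad x\in R_k,$$
and let $F_1=F_{f_0}$ elsewhere. For small $\eta$, the derivative $f_1=F_1'$ is a positive $C^2$ density. It has the same bin probabilities as $f_0$.

The function $z=\log(f_1/f_0)$ satisfies $|z^{(i)}|\le C\eta\delta^{\beta-i}$ for $i=0,1,2$. Treating $|x-y|\le\delta$ and $|x-y|>\delta$ separately shows that the relevant Hölder constants of $z$ are at most $C\eta$. Moreover, $|\tau(f_1)-\tau(f_0)|\le\int|F_1-F_{f_0}|\le\eta$. Hence $f_1\in\mathcal F_\beta$ for small $\eta$.

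Let $g=\psi(f_1)$, which is positive on $\mathbb R$. Each run is of one of two types.

*Type 1: an outer third of the run contains no knot of $g$.* On that third, call it $I$, the function $u=\log(f_0/g)$ has $u''\le-1/3$. With $t=h/3$ and $x$ in the middle third of $I$,
$$2u(x)-u(x-t)-u(x+t)\ge t^2/3 .$$
So $|u|\ge t^2/12$ at one of these three points. We also have $|g-f_0|=f_0|1-e^{-u}|\ge\min(|u|,1)/12$. Integrating over $x$ gives
$$\int_I|g-f_0|\ge t^3/144\ge c\,\delta^{1+\beta}.$$

*Type 2: both outer thirds contain a knot.* Call these knots $x_1<x_2$. By (P2), $\int_{x_1}^{x_2}(F_g-F_1)=0$. The interval $[x_1,x_2]$ contains the middle third of the run, so
$$(-1)^k\int_{x_1}^{x_2}(F_g-F_{f_0})\ge\tfrac38\,h\,\eta\,\delta^{1+\beta}.$$
Thus $(-1)^k(F_g-F_{f_0})\ge\eta\delta^{1+\beta}/8$ at some point of $R_k$.

Group the runs into $N$ consecutive pairs. If both runs in a pair have Type 2, then $F_g-F_{f_0}$ varies by at least $\eta\delta^{1+\beta}/4$ across the pair. Otherwise the Type 1 bound applies. Each pair therefore contributes at least $c\delta^{1+\beta}$ to $\|g-f_0\|_1$. Since $N\ge c\delta^{-(1+\beta)/3}$ and $\psi(f_0)=f_0$, the first claim follows.

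The counts have the same law under $f_0$ and $f_1$, so the second claim follows from the triangle inequality. ∎

### C.2. Proof of Theorem 6

By Corollary 3, it suffices to show that the density in Step 2 of the tilted rule is within $W_\infty$ distance $2K\delta^{1+\beta}$ of $f$. This is clear for $\beta=0$.

For $\beta>0$, the ratio $p_{j+1}/p_j$ is a weighted average of $f(x+\delta)/f(x)$ over bin $j$. If $\beta\le1$, this gives $|b_j|\delta\le K\delta^\beta$. If $\beta>1$, it gives $b_j=(\log f)'(x_j)$ for some $x_j\in[a_j,a_{j+2}]$. In both cases, $\log f(x)-b_jx$ oscillates by at most $\omega=2K\delta^\beta$ on the bin. For $\beta\le1$ this remains true with $b_j=0$, which covers the histogram.

Let $V$ and $V_*$ be the conditional distribution functions on the bin under $f$ and under the tilted density. The oscillation bound gives
$$|\operatorname{logit}V-\operatorname{logit}V_*|\le\omega .$$
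The density $V_*'$ is log-concave with supremum at least $1/\delta$. By (2), $V_*'\ge V_*(1-V_*)/\delta$, that is, $(\operatorname{logit}V_*)'\ge1/\delta$. Corresponding conditional quantiles therefore differ by at most $\omega\delta$. As the bin probabilities agree, this is the required bound. The lower bound is Theorem 5. ∎

### C.3. The upper bound in Theorem 8

The case $\beta=0$ is Theorem 4. Let $f\in\mathcal F_\beta$ with $\beta>0$, let $f_{\rm hist}$ be its histogram, and define $g$ by (6). We show that
$$d_H(\psi(f_{\rm hist}),g)\le C\delta,\qquad d_H(\widehat f,g)\le C\delta. \tag{9}$$
The upper bound then follows from Theorem 6 for the histogram, applied with smoothness $\min(\beta,1)$.

*Step 1: bounded slopes.* Suppose that $W_\infty(P,u)\le1/4$, where $u$ is a positive density with finite mean and $u(x\pm1)\ge e^{-A}u(x)$ for all $x$. Then, for every $t$,
$$H_P(t)\ge\tfrac12P[t+\tfrac12,\infty)\ge\tfrac12\int_{t+3/4}^\infty u\ge\tfrac12e^{-A}\int_{t-1/4}^\infty u\ge\tfrac12e^{-A}P[t,\infty).$$

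Let $\widehat P$ be the continuous projection of $P$, or its discrete projection if $P$ lives on the midpoints. Suppose that its logarithm, interpolated linearly in the discrete case, has right slope $-\lambda<0$ at some point. By integrability there is a last knot $t$ at or before that point, and the right slope at $t$ is also $-\lambda$.

Under $\widehat P$, the law of $X-t$ given $X\ge t$ is stochastically dominated by an exponential or geometric law with mean at most $1/\lambda$. By (1),
$$H_P(t)=H_{\widehat P}(t)\le\widehat P[t,\infty)/\lambda\le P[t,\infty)/\lambda .$$
So $\lambda\le2e^A$. Positive slopes are bounded in the same way.

Let $Q^\circ$ be the law of $Y+Z-EZ$. Apply the slope bound to $p$ and $f_{\rm hist}$ with $u=f$. Then apply it to $Q^\circ$ with $u=g$, using (7). For $\delta\le1/8$, it follows that $g$, $\psi(f_{\rm hist})$ and $\psi(Q^\circ)$ have $\Lambda$-Lipschitz logarithms, where $\Lambda$ depends only on $K$.

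*Step 2: comparison of likelihoods.* Let $\varphi$ be a concave $\Lambda$-Lipschitz log-density. Then $e^\varphi\le\Lambda/2$, and $(e^\varphi)'$ has total variation at most $2\Lambda^2$. The midpoint rule gives
$$S(\varphi):=\delta\sum_je^{\varphi(c_j)}=1+O(\delta^2).$$
The mass function $\delta e^{\varphi(c_j)}/S(\varphi)$ is log-concave, and it equals $\widehat p$ when $\varphi=\log g$. Both $\pi=p$ and $\pi=\widehat p$ have discrete projection $\widehat p$. Hence, for either choice,
$$\sum_j\pi_j\{\varphi(c_j)-\log g(c_j)\}\le C\delta^2. \tag{10}$$

Both choices also satisfy $\pi_j\le C\delta$, because $f\le e^K$ and $g\le\Lambda/2$. If $Z'$ has mean zero and $|Z'|\le\delta$, concavity gives
$$0\le\sum_j\pi_j\{\varphi(c_j)-E\varphi(c_j+Z')\}\le C\delta^2\sum_j\{\varphi'(c_j-\delta)-\varphi'(c_j+\delta)\}\le4C\Lambda\delta^2 .$$
The same holds for $\log g$. Each of $R=f_{\rm hist}$ and $R=Q^\circ$ is the convolution of such a $\pi$ with such a $Z'$. Taking $\varphi=\log\psi(R)$ and using (P2) and (10), we obtain
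$$d_H^2(\psi(R),g)\le\int(\varphi-\log g)\,dR\le C\delta^2 .$$
Finally, $\widehat f$ is a translate of $\psi(Q^\circ)$ by at most $\delta/2$. Since the logarithm is Lipschitz, the translation costs $O(\delta)$ in $d_H$. This proves (9). ∎

### C.4. Proof of Lemma 9 and the lower bound in Theorem 8

*Step 1: the continuous projection.* The first two logarithmic derivatives of each component of $f_*$ are bounded in absolute value by $3$ and $12$. Hence $|(\log f_*)'|\le3$ and $|(\log f_*)''|\le12+9$. Write $\bar F=1-F_{f_*}$ and
$$H(x)=H_{f_*}(x)=\frac14\sum_s\left(\sqrt{s^2+x^2}-x\right)=\frac14\sum_s s\,e^{-\operatorname{arsinh}(x/s)} .$$
Then $\tau(f_*)=2H(0)=1$, so $f_*\in\mathcal F_2$.

On $[0,\infty)$, $H$ is a sum of log-convex functions and is thus log-convex. So the mean residual life $r=H/\bar F$ is nondecreasing there. Moreover,
$$r(0)=1,\qquad r'(0)=2f_*(0)-1=\tfrac13 .$$
It follows that $H(x)\ge e^{-x}/2=H_{f_L}(x)$ for $x\ge0$, with equality at zero. By symmetry and (P2), $\psi(f_*)=f_L$.

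*Step 2: the discrete projection.* Now $c_j=(j+1/10)\delta$ and $a_j=c_j-\delta/2$. We have $H_p(c_j)=\delta\sum_{i>j}\bar F(a_i)$, and a similar formula holds for the left tail. The midpoint rule gives
$$A_\pm:=\sum_jp_j(c_j-c_0)_\pm=\tfrac12\mp\tfrac{\delta}{20}+O(\delta^2).$$
Put $\rho(\sigma)=(\sigma-\delta/2)/(\sigma+\delta/2)$. Consider the mass function $\pi$ proportional to $\rho(\sigma_+)^j$ for $j\ge0$ and to $\rho(\sigma_-)^{-j}$ for $j\le0$. Summing geometric series,
$$\sum_j\pi_j(c_j-c_0)_\pm=\frac{\sigma_\pm^2-\delta^2/4}{\sigma_++\sigma_-}.$$
These two sums equal $A_\pm$ when $\sigma_+-\sigma_-=A_+-A_-$ and $\Sigma=\sigma_++\sigma_-$ solves
$$\Sigma^2-2(A_++A_-)\Sigma+(A_+-A_-)^2-\delta^2=0 .$$
Taking the root near $2$ gives $\sigma_\pm=1\mp\delta/20+O(\delta^2)$. With this choice, $\pi$ is log-concave with the single knot $c_0$. It has the same mean as $p$, and $H_\pi(c_0)=H_p(c_0)$.

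For $j\ge0$, let $T_j=\{H_p(c_j)+H_p(c_{j+1})\}/2$. This is the trapezoidal approximation to $\int_{a_{j+1}}^\infty\bar F$. Since $\bar F$ is convex on $[0,\infty)$, we have $T_j\ge H(a_{j+1})$. Every bin boundary is at distance at least $2\delta/5$ from zero, and for small $\delta$,
$$r(2\delta/5)=1+2\delta/15+O(\delta^2)\ge\max(\sigma_+,\sigma_-).$$
As $\rho$ is increasing,
$$\frac{H_p(c_{j+1})}{H_p(c_j)}=\rho\!\left(\frac{T_j}{\bar F(a_{j+1})}\right)\ge\rho(r(a_{j+1}))\ge\rho(\sigma_+)=\frac{H_\pi(c_{j+1})}{H_\pi(c_j)} .$$
Thus $H_\pi\le H_p$ to the right of $c_0$. The reflected argument and the equality of means give the same on the left. By (P4), $\widehat p=\pi$.

*Step 3: the error survives the perturbation.* Choose $j$ with $u=j\delta\in[20,21]$, and let $t=c_j+\delta/2=u+0.6\,\delta$. By (P2) and $Z\le\delta/2$,
$$H_{\widehat f}(t)\le H_Q(t)\le H_{\widehat p}(c_j)=A_+\rho(\sigma_+)^j=\tfrac12e^{-u}\left\{1-\tfrac{\delta}{10}-\tfrac{u\delta}{20}+O(\delta^2)\right\}.$$
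On the other hand, $H_{f_L}(t)=\frac12e^{-u}\{1-0.6\,\delta+O(\delta^2)\}$. Hence there is an absolute constant $c'>0$ such that, for small $\delta$,
$$\int_t^\infty(x-t)(f_L-\widehat f)\,dx\ge c'\delta .$$

The form of $\widehat p$ gives $|\log g(x)-\log f_L(x)|\le C\delta(1+|x|)$, so $d_H(g,f_L)\le C\delta$. By (9), $d_H(\widehat f,f_L)\le C\delta$. Split the last integral at a point $b>t$. Using $(f_L-\widehat f)_+\le2f_L^{1/2}|f_L^{1/2}-\widehat f^{1/2}|$ and the Cauchy–Schwarz inequality, we get
$$c'\delta\le b\,\|\widehat f-f_L\|_1+C\delta\left(\int_b^\infty x^2f_L\right)^{1/2}.$$
For a sufficiently large constant $b$, the last term is at most $c'\delta/2$. This proves Lemma 9.

Translating the grid is equivalent to translating $f_*$, and every $\mathcal F_\beta$ contains all translates of $f_*$. The worst-case error of the MALC on $\mathcal F_\beta$ is therefore at least $c\delta$. By Theorem 5 it is also at least $c\delta^{2(1+\beta)/3}$. This completes the proof of Theorem 8. ∎
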